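\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\de}{\mathrm{d}}
\newcommand{\T}{\top}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\PP}{\mathbb{P}}

\title{An elementary proof of asymptotic normality for the propensity score matching estimator of a marginal hazard ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang et al.\ (2019) gave the limiting distribution of the marginal hazard ratio estimated after matching with replacement on a fitted propensity score. Their argument imports the matching theory of Abadie and Imbens and a substitution principle that applies only to rounded coefficients. We give a short, self-contained proof that uses neither and covers the maximum likelihood estimator itself. It rests on a counting inequality for the effect of deleting units on the matching weights.
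\end{abstract}

\section{Introduction}

Matching on the propensity score \citep{RR} followed by a Cox regression on treatment \citep{Cox} is a familiar way to estimate a marginal hazard ratio from observational data. \citet{Wang} studied this propensity score matching (PSM) estimator with replacement and a fixed number of matches. Their main theorem states that it is asymptotically normal when the score is estimated, with a variance no larger than when the score is known.

Their derivation adapts the theory for average treatment effects, and much of the work lies in the results it cites. Bounds on match counts and match distances come from \citet{AI06}. The limiting moments of the match counts come from Lemma S.11 in the supplement of \citet{AI16}. Normality is obtained from two martingale arrays, in the manner of \citet{AI12}. Finally, a deterministic local parameter is replaced by the estimated one, following \citet{AW}.

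Wang et al.\ describe this last replacement as heuristic, and it does need an argument. The statistic $I(\theta=\widehat\theta)$, for example, typically vanishes at each deterministic $\theta$ but equals one at $\widehat\theta$. \citet{AI16} therefore round $\widehat\theta$ to a grid of mesh $\delta/\sqrt n$ and let $\delta\to0$ after $n\to\infty$. So do \citet{HH}, \citet{UCL} and \citet{GHL}. For double score matching in surveys, \citet{Zeng} pass from the grid to the fitted parameter by a process-continuity argument under further conditions. We know of no earlier proof for the unrounded estimator under the conditions of Wang et al.

This article replaces each of the four ingredients by a direct argument. The bounds follow from counting the matches that cross a gap between adjacent scores. The limiting moments are those of a single mixed Poisson variable. Normality follows from conditioning once on the scores and treatments. For the estimated score, we contaminate about $\epsilon\sqrt n$ units and then delete them, which leaves $\widehat\theta$ randomly displaced and so reduces the problem to deterministic parameters. No result about matching is quoted, and no martingale central limit theorem, rounding or continuity of the estimator in $\theta$ is needed.

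Several of the devices have precedents. The decomposition into conditional means and residuals and the use of local alternatives are due to \citet{AI06,AI16}. \citet{Sharp} applied the Efron--Stein inequality to matching, and \citet{CH} proved convergence of sums of squared matching weights in any dimension. The Poisson coupling is that of \citet{LeCam}. Perturbations of order $n^{-1/2}$ that are small in total variation were used for another purpose by \citet{Chat}, and convergence in total variation by a change of variables is a theme of \citet{DLS}. To our knowledge, combining contamination with deletion to justify the substitution of $\widehat\theta$ is new.

Section \ref{sec:model} sets out the model, and Section \ref{sec:est} defines the estimator. Section \ref{sec:main} states the two theorems, and Section \ref{sec:disc} comments on their scope. The appendix contains the regularity conditions and complete proofs.

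\section{Notation, Model, and Assumptions}\label{sec:model}

\subsection{Potential outcomes and the hazard model}

For treatment $\omega\in\{0,1\}$, let the potential survival time $T^{(\omega)}$ and censoring time $C^{(\omega)}$ be independent. The hazard of $T^{(\omega)}$ is $\lambda_0(t)\exp(\beta_0\omega)$, and $\Lambda_0(t)=\int_0^t\lambda_0(s)\,\de s$. Follow-up ends at $\tau$. Put $U^{(\omega)}=\min(T^{(\omega)},C^{(\omega)})$, $\Delta^{(\omega)}=I(T^{(\omega)}\le C^{(\omega)})$, $N^{(\omega)}(t)=\Delta^{(\omega)}I(U^{(\omega)}\le t)$ and $Y^{(\omega)}(t)=I(U^{(\omega)}\ge t)$. The model implies that
\[
\mathcal M^{(\omega)}(t)=N^{(\omega)}(t)-\int_0^t\exp(\beta_0\omega)Y^{(\omega)}(s)\,\de\Lambda_0(s)
\]
has mean zero.

\subsection{Observed data and identification}

We observe independent copies $O_1,\dots,O_n$ of $O=(X,W,U,\Delta)$, where $X\in\mathbb R^d$ holds the covariates and $W$ is the treatment. Write $p(\omega\mid X)=P(W=\omega\mid X)$ and $e(X)=p(1\mid X)$.

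\begin{assumption}[Consistency]\label{a1}
$(U,\Delta)=(U^{(W)},\Delta^{(W)})$. Accordingly, $N$, $Y$ and $\mathcal M$ denote the processes with $\omega=W$.
\end{assumption}

\begin{assumption}[Unconfoundedness]\label{a2}
For $\omega=0,1$, $W$ is independent of $(T^{(\omega)},C^{(\omega)})$ given $X$.
\end{assumption}

\begin{assumption}[Positivity]\label{a3}
$e(X)$ is bounded away from $0$ and $1$.
\end{assumption}

\begin{remark}
Wang et al.\ list only the survival times in Assumption \ref{a2}, but their proofs use it for the censored processes, as written here. The two forms agree under administrative censoring at $\tau$. In general the censoring times cannot be left out. Let $P(W=1)=1/2$, and let $T^{(0)}=T^{(1)}=T$ be exponential with median $\tau$ and independent of $(X,W)$. Take $C^{(0)}=\tau$ and $C^{(1)}=\tau I\{W=I(T>\tau)\}$. Each censoring time is independent of $T$, yet no treated event is ever observed.
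\end{remark}

\section{The matching estimator}\label{sec:est}

The propensity score follows the model $e(X)=e(X^\T\theta_0)$, where the link $e(\cdot)$ has derivative $\dot e$. Let $\widehat\theta$ maximize the Bernoulli likelihood over a set $\Theta$. The likelihood score of one unit is
\[
\dot\ell_\theta(x,w)=x\,\psi_w(x^\T\theta),\qquad \psi_1=\dot e/e,\qquad \psi_0=-\dot e/(1-e),
\]
and $\I=\var\{\dot\ell_{\theta_0}(X,W)\}$ is the Fisher information.

For a given $\theta$, let $p_i=e(X_i^\T\theta)$. Let $\mathcal J_i$ contain the $M$ units of the opposite arm whose scores are nearest to $p_i$, where $M$ is fixed. Ties are broken by index, and an arm with fewer than $M$ units is used whole. Unit $i$ serves as a match $k_i=\sum_jI(i\in\mathcal J_j)$ times and has weight $a_i=1+k_i/M$. Thus
\begin{equation}\label{total}
a_i\ge1,\qquad \sum_{i=1}^na_i\le 2n .
\end{equation}
The weighted partial likelihood score is
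\[
G_n(\beta,\theta)=\sum_{i=1}^na_i\int_0^\tau\{W_i-\widehat Q(\beta,t)\}\,\de N_i(t),\qquad
\widehat Q(\beta,t)=\frac{\sum_ja_jW_j\exp(\beta W_j)Y_j(t)}{\sum_ja_j\exp(\beta W_j)Y_j(t)} .
\]
The PSM estimator $\widehat\beta(\theta)$ is a root of $G_n(\cdot,\theta)$. In both theorems below, a root exists with probability tending to one.

\section{Main Results}\label{sec:main}

\subsection{Known propensity scores}

Define
\begin{gather*}
Q(t)=\frac{\exp(\beta_0)E\,Y^{(1)}(t)}{E\,Y^{(0)}(t)+\exp(\beta_0)E\,Y^{(1)}(t)},\qquad
H(\omega)=\int_0^\tau\{\omega-Q(t)\}\,\de\mathcal M^{(\omega)}(t),\\
A=-\sum_{\omega=0}^1E\int_0^\tau Q(t)\{1-Q(t)\}\,\de N^{(\omega)}(t).
\end{gather*}
Let $\mu_H(\omega,\cdot)$ and $\sigma_H^2(\omega,\cdot)$ be the conditional mean and variance of $H(\omega)$ given the second argument, and put
\[
V_G=\sum_{\omega=0}^1E\left[\sigma_H^2\{\omega,e(X)\}\left\{\frac{2M+1}{2Mp(\omega\mid X)}-\frac{p(\omega\mid X)}{2M}\right\}\right]
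+E\left(\left[\mu_H\{0,e(X)\}+\mu_H\{1,e(X)\}\right]^2\right).
\]
The next two results are Theorems 1 and 2 of \citet{Wang}.

\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a3} and Assumption \ref{a4} of Appendix \ref{app:A} hold. Then $n^{1/2}\{\widehat\beta(\theta_0)-\beta_0\}\to\N(0,V_G/A^2)$ in distribution.
\end{theorem}

\subsection{Estimated propensity scores}

\begin{theorem}\label{t2}
Under the same assumptions, $n^{1/2}\{\widehat\beta(\widehat\theta)-\beta_0\}\to\N(0,\widetilde V_G/A^2)$ in distribution, where $\widetilde V_G=V_G-c^\T\I^{-1}c$ and
\[
c=E\left(\left[\frac{\cov\{X,\mu_H(1,X)\mid e(X)\}}{e(X)}-\frac{\cov\{X,\mu_H(0,X)\mid e(X)\}}{1-e(X)}\right]\dot e(X^\T\theta_0)\right).
\]
\end{theorem}

\begin{remark}
The statement in Wang et al.\ has a plus sign between the two terms of $c$, whereas the covariance computed in their proof has a minus sign. The minus sign is correct, because $H(0)$ already carries the sign of the control arm.
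\end{remark}

The idea behind Theorem \ref{t2} is as follows. Replace about $\epsilon\sqrt n$ units by draws from a law indexed by a random vector $u$. This changes the law of the sample by $O(\epsilon)$ and moves $\widehat\theta$ by about $\epsilon u/\sqrt n$. Now delete those units but keep the value of $\widehat\theta$. By \eqref{total} their expected total weight is $O(\epsilon\sqrt n)$, however $\widehat\theta$ depends on the data, so $n^{-1/2}G_n$ changes by $O(\epsilon)$. The remaining units are independent of $u$. Averaging over $u$ therefore gives an integral over deterministic values of $\theta$, and at each of these the proof of Theorem \ref{t1} applies.

\section{Discussion}\label{sec:disc}

The Cox model enters the limit of $G_n$ only through a linearization and a Lipschitz bound in the weights. Both are immediate for a weighted sum of bounded outcomes. The same proof thus removes the rounding from the theorem of \citet{AI16} on the average treatment effect, for bounded outcomes and under conditions (i)--(v) below. We have not considered unbounded outcomes, a growing number of matches, or the resampling procedure of Wang et al.

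\appendix
\section*{APPENDIX}

\section{Regularity conditions and lemmas}\label{app:A}

Let $\iota=(1,0,\dots,0)^\T$ and $\mu_\theta(\omega,p)=E\{H(\omega)\mid e(X^\T\theta)=p\}$.

\begin{assumption}\label{a4}
For some neighborhood $\Theta_0$ of $\theta_0$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Theta$ is compact with $\theta_0$ in its interior, $X$ is bounded, and $E(XX^\T)$ is nonsingular;
\item the link $e:\mathbb R\to(0,1)$ is $C^2$, and $\dot e>0$;
\item for $\theta\in\Theta_0$, $e(X^\T\theta)$ has a density $g_\theta$ that is supported on an interval and Lipschitz there, with a constant free of $\theta$;
\item one coordinate of $X$, say the first, has $\iota^\T\theta_0\ne0$ and has a conditional density $f(x)$ given the others that is almost everywhere continuous in that coordinate;
\item for $\theta\in\Theta_0$ and $\omega=0,1$, $\mu_\theta(\omega,\cdot)$ is Lipschitz, with a constant free of $\theta$;
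\item $\Lambda_0(\tau)<\infty$, $P(U\ge\tau)>0$ and $A\neq0$.
\end{enumerate}
\end{assumption}

Conditions (i)--(v) are contained in those with the same numbers in \citet{Wang}. Condition (vi) follows from their (viii)--(x) and the existence of $A^{-1}$ in their theorems. Their other conditions are not used.

Let $P_\theta$ be the law of $O$ when $X$ and the potential outcomes keep their law and, given these, $W$ is Bernoulli with mean $e(X^\T\theta)$. The true law is $P_{\theta_0}$. The letter $K$ denotes constants that depend only on the model and $M$. The variables $H(\omega)$ are bounded, and for $\theta\in\Theta$ all scores lie in $[\eta,1-\eta]$ for some $\eta>0$. After shrinking $\Theta_0$, the lengths of the supports in (iii) are bounded below, so $g_\theta\le K$. We extend $\mu_\theta(\omega,\cdot)$ by constants beyond the support.

Besides the classical limit theorems, we quote two textbook results.
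\begin{itemize}[itemsep=0pt]
\item \emph{The Efron--Stein inequality} \citep[Theorem 3.1]{BLM}. If $S$ is a square-integrable function of $n$ independent variables and $S_i$ is any function of all but the $i$th, then $\var(S)\le\sum_iE(S-S_i)^2$.
\item \emph{Le Cam's third lemma} \citep[Example 6.7]{vdV}. Suppose that under $P_n$ the pair $(S_n,\log\de P_n'/\de P_n)$ converges in law to a normal pair $(S,L)$ with $EL=-\var(L)/2$. Then under $P_n'$, $S_n$ converges in law to $S+\cov(S,L)$.
\end{itemize}

\begin{lemma}\label{l1}
Fix any scores and treatments. Delete a set $D$ of units, rematch the rest, and call the new weights $a_j'$, with $a_j'=0$ on $D$. Then $\sum_j|a_j-a_j'|\le3\sum_{i\in D}a_i$.
\end{lemma}

\begin{proof}
A match between two surviving units persists. Hence at most $\sum_{i\in D}(M+k_i)=M\sum_{i\in D}a_i$ matches are lost, and no more than that are created. Each changes one weight by $1/M$. In addition, each deleted unit loses its own weight $1\le a_i$.
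\end{proof}

Put $\pi_i=p_i^{W_i}(1-p_i)^{1-W_i}$, $m_1(\pi)=\pi^{-1}$ and $m_2(\pi)=\{(2M+1)\pi^{-2}-1\}/(2M)$.

\begin{lemma}\label{l2}
Sample from $P_\theta$ and match at the same $\theta$. Uniformly over $n$, $\theta\in\Theta_0$ and measurable $\phi$ with $|\phi|\le1$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item each moment of $a_1$ is bounded, and $E\sum_i\sum_{j\in\mathcal J_i}|p_i-p_j|\le K$;
\item $|E[\{a_1^r-m_r(\pi_1)\}\phi(O_1)]|\le Kn^{-3/10}$ for $r=1,2$;
\item $\var\{n^{-1}\sum_ia_i^r\phi(O_i)\}\le Kn^{-1/r}$ for $r=1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Ties have probability zero, so the pairs $(a_i,O_i)$ are exchangeable.

(a) Condition on the scores and consider the gap between two adjacent ones. Let $L$ be the least integer such that, on each side of the gap, the nearest $L$ units either include $M$ from each arm or exhaust that side. Only these units can seek a match across the gap, so at most $2ML$ matches cross it. The treatments are independent, and splitting each side into blocks of $2M$ units gives $P(L>2Ml)\le2(1-\eta^{2M})^l$. Thus the crossing numbers have bounded conditional moments. Now $k_i$ is at most the sum of two crossing numbers. The total match distance is the sum over gaps of length times crossing number, and the lengths add up to at most one.

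(b) Condition on $O_1$, and let $\delta=n^{-2/3}$. We compare the other units with two independent homogeneous Poisson processes on the line. The one for the arm of unit 1 has rate $\lambda\pi_1$ and the other has rate $\lambda(1-\pi_1)$, where $\lambda=(n-1)g_\theta(p_1)$.

Let $s_-$ and $s_+$ be the distances from $p_1$ to the $M$th point of its own arm on the left and on the right. A point of the opposite arm uses unit 1 exactly when it lies in $(p_1-s_-/2,\,p_1+s_+/2)$. The number $k^*$ of such points is therefore Poisson with random mean $\rho\Gamma/2$, where $\rho=(1-\pi_1)/\pi_1$ and $\Gamma\sim\mathrm{Gamma}(2M,1)$. It has bounded moments, with
\[
Ek^*=M\rho,\qquad E\{k^*(k^*-1)\}=M(2M+1)\rho^2/2 .
\]
Hence $E(1+k^*/M)^r=m_r(\pi_1)$ for $r=1,2$.

Suppose that the window $[p_1-\delta,p_1+\delta]$ lies in the support of $g_\theta$. The densities $pg_\theta(p)$ and $(1-p)g_\theta(p)$ are bounded and vary there by at most $K\delta$. So the contribution of one unit to the window is within $K\delta^2$ in total variation of the Poisson processes with rates divided by $n-1$. By superposition, the two configurations can be coupled to agree on the window except with probability $Kn\delta^2$. If they agree and $s_\pm\le\delta$, then $k_1=k^*$. Markov's inequality gives $P(s_\pm>\delta\mid O_1)\le K/\{n\delta g_\theta(p_1)\}$. Integrating against $g_\theta$, and allowing $K\delta$ for the ends of the support, we get
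\[
P(k_1\ne k^*)\le K\{n\delta^2+(n\delta)^{-1}+\delta\}\le Kn^{-1/3}.
\]
H\"older's inequality with exponents $10$ and $10/9$, together with (a), yields (b).

(c) By Lemma \ref{l1}, deleting unit $i$ changes $\sum_ja_j^r\phi(O_j)$ by at most $3a_i$ if $r=1$, and by at most $15\max_ja_j^2$ if $r=2$. Apply the Efron--Stein inequality, using $E\max_ja_j^4\le(nEa_1^8)^{1/2}$.
\end{proof}

\section{Proof for Theorem \ref{t1}}\label{app:B}

We treat all deterministic parameters near $\theta_0$ at once. Let $Z_n=\I^{-1}n^{-1/2}\sum_i\dot\ell_{\theta_0}(X_i,W_i)$.

\begin{proposition}\label{p1}
Let $\theta_n$ and $\beta_n$ be deterministic, with $n^{1/2}(\theta_n-\theta_0)\to h$ and $n^{1/2}(\beta_n-\beta_0)\to b$. Under $P_{\theta_0}$,
\[
\left(n^{-1/2}G_n(\beta_n,\theta_n),\,Z_n\right)\to\left(Ab+R+c^\T(Z-h),\,Z\right)
\]
in distribution, where $R\sim\N(0,\widetilde V_G)$ and $Z\sim\N(0,\I^{-1})$ are independent.
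\end{proposition}

\begin{proof}
We match at $\theta_n$ and work under $P_{\theta_n}$ until the last step. Write $H=H(W)$ and
\[
\PP_n\phi=n^{-1}\sum_ia_i\phi(O_i),\qquad
\PP\phi=E\{\phi(O_1)/\pi_1\}=\sum_{\omega=0}^1E\phi(X,\omega,U^{(\omega)},\Delta^{(\omega)}).
\]

\emph{Step 1: linearization.} If $\sum_{l=1}^J|\phi_l|\le K$, then
\begin{equation}\label{cells}
E\sum_{l=1}^J|(\PP_n-\PP)\phi_l|\le K\{n^{-3/10}+(J/n)^{1/2}\}.
\end{equation}
To see this, apply Lemma \ref{l2} to $\sum_l\pm\phi_l$. A suitable choice of signs in (b) bounds the sum of the absolute biases. Averaging (c) over all signs bounds the sum of the variances by $K/n$, and the Cauchy--Schwarz inequality gives \eqref{cells}.

Cut the range of $U$ into $O(n^{1/3})$ cells, each a single point or an interval of $\PP$-mass at most $n^{-1/3}$. Applying \eqref{cells} to their indicators within each arm gives
$\sup_t|(\PP_n-\PP)I(W=\omega,U\ge t)|=O_p(n^{-3/10})$.
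The two weighted at-risk functions are monotone, and by (vi) their sum is bounded away from zero on $[0,\tau]$ with probability tending to one. Hence $\zeta(t)=\widehat Q(\beta_0,t)-Q(t)$ satisfies $\|\zeta\|_\infty=O_p(n^{-3/10})$ and has total variation $\|\zeta\|_{\rm v}=O_p(1)$ on $[0,\tau]$.

By the definition of $\widehat Q$, we may replace $N_i$ by $\mathcal M_i$ in $G_n(\beta_0,\theta_n)$, so
\[
n^{-1}G_n(\beta_0,\theta_n)=\PP_nH-\int_0^\tau\zeta\,\de(\PP_n\mathcal M).
\]
Cut $(0,\tau]$ into $J=\lceil n^{11/20}\rceil$ intervals with equal increments of $\Lambda_0$, and let $\phi_l$ be the increment of $\mathcal M$ on the $l$th. Then $\PP\phi_l=0$ and $\sum_l|\phi_l|\le K$. On that interval $\PP_n\mathcal M$ has negative variation at most $K/J$, and so has total variation at most $|\PP_n\phi_l|+2K/J$. Comparing $\zeta$ on each interval with its value at the right endpoint and using \eqref{cells},
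\[
\left|\int_0^\tau\zeta\,\de(\PP_n\mathcal M)\right|\le3\|\zeta\|_\infty\sum_l|\PP_n\phi_l|+\frac KJ\|\zeta\|_{\rm v}
=O_p(n^{-3/10-9/40}+n^{-11/20})=o_p(n^{-1/2}).
\]
Next, $n^{-1}\partial G_n/\partial\beta=-\int_0^\tau\widehat Q(1-\widehat Q)\,\de(\PP_nN)$ and $|\partial\widehat Q/\partial\beta|\le1$. Uniformly between $\beta_0$ and $\beta_n$, this derivative is therefore $-\PP_n\int_0^\tau Q(1-Q)\,\de N+o_p(1)$, which tends to $A$ by \eqref{cells}. Thus
\begin{equation}\label{lin}
n^{-1/2}G_n(\beta_n,\theta_n)=Ab+n^{1/2}\PP_nH+o_p(1).
\end{equation}

\emph{Step 2: normality.} Let $\mathcal G$ be generated by all the pairs $(p_i,W_i)$. Given $\mathcal G$, the weights are fixed and the units are independent. Also $E(H_i\mid\mathcal G)=\mu_{\theta_n}(W_i,p_i)$, because treatment depends on the covariates and potential outcomes only through $p_i$. Put
\[
\varepsilon_i=H_i-\mu_{\theta_n}(W_i,p_i),\qquad \bar\mu_i=\mu_{\theta_n}(0,p_i)+\mu_{\theta_n}(1,p_i),\qquad \dot\ell_i=\dot\ell_{\theta_n}(X_i,W_i).
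\]
With probability tending to one both arms have at least $M$ units, and then, by (v) and Lemma \ref{l2}(a),
\[
\sum_ia_i\mu_{\theta_n}(W_i,p_i)=\sum_i\Big\{\mu_{\theta_n}(W_i,p_i)+\frac1M\sum_{j\in\mathcal J_i}\mu_{\theta_n}(1-W_i,p_j)\Big\}=\sum_i\bar\mu_i+O_p(1).
\]
So $n\PP_nH=\sum_i(\bar\mu_i+a_i\varepsilon_i)+O_p(1)$.

Fix $s\in\mathbb R$ and $z\in\mathbb R^d$, and let $\xi_i=s(\bar\mu_i+a_i\varepsilon_i)+z^\T\dot\ell_i$. The conditional means $\bar\xi_i=E(\xi_i\mid\mathcal G)=s\bar\mu_i+E(z^\T\dot\ell_i\mid p_i,W_i)$ do not involve the weights. They are independent, identically distributed, bounded and centered. A third-order expansion of each conditional characteristic function gives
\[
E\Big\{\exp\Big(\mathrm in^{-1/2}\sum_i\xi_i\Big)\Bigm|\mathcal G\Big\}
=\exp\Big(\mathrm in^{-1/2}\sum_i\bar\xi_i-\frac{v_n}2\Big)+O\Big(n^{-3/2}\sum_ia_i^3\Big),
\]
where $v_n=n^{-1}\sum_i\var(\xi_i\mid\mathcal G)$. The remainder has mean $O(n^{-1/2})$. Each term of $v_n$ is a quadratic in $a_i$ whose coefficients are bounded functions of $(p_i,W_i)$, so Lemma \ref{l2}(b,c) gives
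\[
v_n=s^2E\{m_2(\pi_1)\varepsilon_1^2\}+2sz^\T E(\dot\ell_1\varepsilon_1/\pi_1)+E\,\var(z^\T\dot\ell_1\mid p_1,W_1)+o_p(1).
\]
Since $E(\dot\ell_1\mid X_1)=0$, we have $\var(\bar\xi_1)=s^2E\bar\mu_1^2+\var\{E(z^\T\dot\ell_1\mid p_1,W_1)\}$. By the central limit theorem for the $\bar\xi_i$, the unconditional expectation is $\exp(-\sigma_n^2/2)+o(1)$, where
\begin{equation}\label{sig}
\sigma_n^2=s^2E\{\bar\mu_1^2+m_2(\pi_1)\varepsilon_1^2\}+2sz^\T E(\dot\ell_1\varepsilon_1/\pi_1)+\var(z^\T\dot\ell_1).
\end{equation}
If $\theta_n=\theta_0$, summing over the two values of $W_1$ shows that \eqref{sig} equals $s^2V_G+2sz^\T c+z^\T\I z$.

In general \eqref{sig} converges to this value. Indeed, a conditional mean minimizes squared error, so
\[
E[H(\omega)-\mu_\theta\{\omega,e(X^\T\theta)\}]^2\le E[H(\omega)-\mu_{\theta_0}\{\omega,e(X^\T\theta)\}]^2 .
\]
By (v), replacing $e(X^\T\theta)$ by $e(X)$ changes each side by $O(|\theta-\theta_0|)$. Pythagoras' identity then shows that $\mu_\theta\{\omega,e(X)\}$, and hence $\mu_\theta\{\omega,e(X^\T\theta)\}$, tends to $\mu_{\theta_0}\{\omega,e(X)\}$ in $L^2$ as $\theta\to\theta_0$. Bounded convergence now applies to \eqref{sig}. We conclude that
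\begin{equation}\label{clt}
\Big(n^{1/2}\PP_nH,\ \I^{-1}n^{-1/2}\sum_i\dot\ell_i\Big)\to(R+c^\T Z,\ Z)
\end{equation}
in distribution under $P_{\theta_n}$.

\emph{Step 3: change of measure.} Taylor expansion gives
\[
Z_n=h+\I^{-1}n^{-1/2}\sum_i\dot\ell_i+o_p(1),\qquad
\log\frac{\de P_{\theta_0}^n}{\de P_{\theta_n}^n}=-h^\T n^{-1/2}\sum_i\dot\ell_i-\tfrac12h^\T\I h+o_p(1).
\]
By \eqref{lin} and \eqref{clt}, the pair in the proposition converges under $P_{\theta_n}$ to $(Ab+R+c^\T Z,\,Z+h)$, jointly with the log likelihood ratio, whose limit is $-h^\T\I Z-h^\T\I h/2$. Le Cam's third lemma shifts the pair by $(-c^\T h,-h)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $\beta_n=\beta_0+b/\sqrt n$. Proposition \ref{p1} with $\theta_n=\theta_0$ gives $n^{-1/2}G_n(\beta_n,\theta_0)\to\N(Ab,V_G)$ for every $b$. The function $G_n$ is continuous and nonincreasing in $\beta$, and $A<0$. Taking $b$ large of either sign shows that a root exists with probability tending to one. For any root $\widehat\beta$,
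\[
\{G_n(\beta_n,\theta_0)<0\}\subset\{n^{1/2}(\widehat\beta-\beta_0)\le b\}\subset\{G_n(\beta_n,\theta_0)\le0\}.
\]
For $b\ne0$, the probabilities of both outer events tend to $P\{\N(0,V_G/A^2)\le b\}$.
\end{proof}

\section{Proof for Theorem \ref{t2}}\label{app:C}

We first construct contaminating units whose mean likelihood score can be varied smoothly in every direction.

\begin{lemma}\label{l3}
There are a closed ball $B\subset\mathbb R^d$ of positive radius and random pairs $(X^*(u),W^*)$, $u\in B$, with the following properties. The path $X^*(\cdot)$ is $C^1$, with values and derivative bounded by $K$. The law of $(X^*(u),W^*)$ is at most $K$ times that of $(X,W)$. Finally, $E\dot\ell_{\theta_0}(X^*(u),W^*)=\I u$.
\end{lemma}

\begin{proof}
The derivative of $\dot\ell_{\theta_0}(x,w)$ in the first coordinate of $x$ is
\[
\gamma(x,w)=\iota\,\psi_w(x^\T\theta_0)+(\iota^\T\theta_0)\,x\,\psi_w'(x^\T\theta_0).
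\]
Suppose that $z^\T\gamma(X,W)=0$ almost surely. By positivity, $z^\T\gamma(X,w)=0$ for both values of $w$. The vectors $(\psi_0,\psi_1)$ and $(\psi_0',\psi_1')$ are everywhere linearly independent, because $\psi_0/\psi_1=-e/(1-e)$ has nonzero derivative. Hence $z^\T X=0$ almost surely, and $z=0$.

Let $\mathcal X_\delta$ be the set of $x$ with $f(x+s\iota)\ge f(x)/2$ for all rational $|s|<\delta$. By (iv), $P(X\in\mathcal X_\delta)\to1$ as $\delta\to0$. By the previous paragraph, no nonzero vector is orthogonal to the means of $\gamma(X,W)$ over all subsets of all the sets $\mathcal X_\delta\times\{0,1\}$. We can therefore choose $\delta$ and sets $\mathcal E_1,\dots,\mathcal E_d\subset\mathcal X_\delta\times\{0,1\}$ of positive probability such that the vectors $E\{\gamma(X,W)\mid(X,W)\in\mathcal E_l\}$ form a basis.

For $v\in\mathbb R^d$ with $|v|<\delta$, pick $l$ uniformly from $\{1,\dots,d\}$, draw $(X,W)$ conditionally on $\mathcal E_l$, and add $v_l\iota$ to $X$. The shift reduces $f$ by at most a factor of two, almost everywhere. With positivity, this bounds the resulting law by $K$ times that of $(X,W)$. The mean $u$ of $\I^{-1}\dot\ell_{\theta_0}$ under this law is a $C^1$ function of $v$ with invertible derivative at zero. By the inverse function theorem, we may use $u$ as the parameter on a small ball.
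\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Fix $b$, and let $S_n(\theta)=n^{-1/2}G_n(\beta_0+b/\sqrt n,\theta)$. By the monotonicity argument used for Theorem \ref{t1}, it suffices to show that
\begin{equation}\label{goal}
EF\{S_n(\widehat\theta)\}\to EF(Ab+R)
\end{equation}
for every $1$-Lipschitz function $F$ with $|F|\le1$. Fix a Lipschitz probability density $q$ on $\mathbb R^d$ with support in the interior of $B$, and let $0<\epsilon\le1/2$. The constants $K$ do not depend on $\epsilon$.

\emph{Step 1: contamination.} Draw $u$ from $q$. Independently, put each unit into a set $D$ with probability $\alpha=\epsilon/\sqrt n$. Units outside $D$ follow $P_{\theta_0}$. Each unit in $D$ receives an independent copy of $(X^*(\cdot),W^*)$, evaluated at $u$, and an outcome drawn from the true conditional law given these covariates and treatment. Write $\widetilde E$ for expectation in this experiment.

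Given $u$, the observations are independent with density $1-\alpha+\alpha\nu_u$ relative to $P_{\theta_0}$, where $\nu_u\le K$ is the density of a contaminating unit. The likelihood ratio of the whole sample has variance at most $(1+K\alpha^2)^n-1\le K\epsilon^2$. Hence
\begin{equation}\label{s1}
|EF\{S_n(\widehat\theta)\}-\widetilde EF\{S_n(\widehat\theta)\}|\le K\epsilon .
\end{equation}

\emph{Step 2: deletion.} Let $S_n^-(\cdot)$ and $Z_n^-$ be $S_n(\cdot)$ and $Z_n$ computed from the units outside $D$, with the scaling by $n$ unchanged. The estimator $\widehat\theta$ still uses all $n$ units. Given $u$ and the observations, unit $i$ belongs to $D$ with probability $\alpha\nu_u(O_i)/\{1-\alpha+\alpha\nu_u(O_i)\}\le K\alpha$. The weights $a_i$ at $\widehat\theta$ are functions of the observations, so Lemma \ref{l1} and \eqref{total} give
\[
\widetilde E\sum_j|a_j-a_j'|\le3\,\widetilde E\sum_{i\in D}a_i\le K\epsilon\sqrt n .
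\]
Regard $G_n$ as a function of the weights. Direct differentiation gives
\[
\left|\frac{\partial G_n}{\partial a_j}\right|\le1+\exp(|\beta|)\frac{\sum_ia_i}{\sum_ia_iY_i(\tau)} .
\]
On the segment from $a$ to $a'$, the total weight is at most $2n$ and each unit outside $D$ has weight at least one. With probability tending to one, at least $nP(U\ge\tau)/2$ of those units are at risk at $\tau$, and the derivative is then at most $K$ along the segment. Therefore
\begin{equation}\label{s2}
\widetilde E|F\{S_n(\widehat\theta)\}-F\{S_n^-(\widehat\theta)\}|\le K\epsilon+o(1).
\end{equation}

\emph{Step 3: the dependence of $\widehat\theta$ on $u$.} Hold fixed the set $D$, the units outside it and the copies of $(X^*(\cdot),W^*)$. These are independent of $u$, and they determine $S_n^-(\cdot)$, $Z_n^-$ and the map $u\mapsto\widehat\theta(u)$. Note that $|D|/\sqrt n\to\epsilon$ in probability.

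By the uniform law of large numbers, the average log likelihood and its Hessian converge to their expectations under $P_{\theta_0}$, uniformly on $\Theta\times B$. The limit has its unique maximum at $\theta_0$, with Hessian $-\I$. So $\widehat\theta(u)\to\theta_0$ uniformly in probability. With probability tending to one, $\widehat\theta(u)$ is for every $u$ the unique root of the likelihood equation near $\theta_0$, and is $C^1$ by the implicit function theorem. Expanding that equation about $\theta_0$, and differentiating it in $u$, give
\begin{align*}
\{\I+o_p(1)\}\,n^{1/2}\{\widehat\theta(u)-\theta_0\}&=\I Z_n^-+n^{-1/2}\sum_{i\in D}\dot\ell_{\theta_0}(X_i^*(u),W_i^*),\\
\{\I+o_p(1)\}\,n^{1/2}\partial_u\widehat\theta(u)&=n^{-1/2}\sum_{i\in D}\partial_u\dot\ell_{\theta}(X_i^*(u),W_i^*)\Big|_{\theta=\widehat\theta(u)},
\end{align*}
uniformly on $B$. By Lemma \ref{l3} and the uniform law of large numbers, the two normalized sums over $D$ converge uniformly to $\epsilon\I u$ and $\epsilon\I$. Thus
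\[
n^{1/2}\{\widehat\theta(u)-\theta_0\}=Z_n^-+\epsilon\Psi_n(u),\qquad \|\Psi_n-\mathrm{id}\|_{C^1(B)}=o_p(1).
\]

When this norm is small, $\Psi_n$ is injective on $B$. Its image also contains each $y$ in the support of $q$, because $u\mapsto y+u-\Psi_n(u)$ is a contraction of $B$. Moreover $(q\circ\Psi_n)\det\Psi_n'=q+o_p(1)$ uniformly. A change of variables now gives
\[
\sup_{|\varphi|\le1}\left|\int_B\varphi\{\Psi_n(u)\}q(u)\,\de u-\int_B\varphi(y)q(y)\,\de y\right|=o_p(1),
\]
where $\varphi$ need only be measurable. Take $\varphi(y)=F[S_n^-\{\theta_0+(Z_n^-+\epsilon y)/\sqrt n\}]$ and substitute $h=Z_n^-+\epsilon y$. With $q_\epsilon(\cdot)=\epsilon^{-d}q(\cdot/\epsilon)$, bounded convergence and Fubini's theorem yield
\begin{equation}\label{s3}
\widetilde EF\{S_n^-(\widehat\theta)\}=\int_{\mathbb R^d}\widetilde E\left[F\{S_n^-(\theta_0+h/\sqrt n)\}\,q_\epsilon(h-Z_n^-)\right]\de h+o(1).
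\end{equation}

\emph{Step 4: the limit.} The parameter inside the integral in \eqref{s3} is deterministic. Given $D$, the remaining units are a sample from $P_{\theta_0}$ of size $n-|D|=n\{1-o_p(1)\}$, so Proposition \ref{p1} gives the limit of the integrand for each $h$. The integrand is bounded. The region $|h|>L$ contributes at most the probability that $|Z_n^-|>L-K$, which is uniformly small for large $L$. Hence \eqref{s3} converges to
\[
\int E\left[F\{Ab+R+c^\T(Z-h)\}\,q_\epsilon(h-Z)\right]\de h=\int_BEF(Ab+R-\epsilon c^\T y)\,q(y)\,\de y ,
\]
which is within $K\epsilon$ of $EF(Ab+R)$. Together with \eqref{s1} and \eqref{s2}, this shows that
\[
\limsup_{n\to\infty}|EF\{S_n(\widehat\theta)\}-EF(Ab+R)|\le K\epsilon .
\]
The left side does not depend on $\epsilon$, so \eqref{goal} follows.
\end{proof}

\end{document}
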